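\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sect}{\operatorname{sect}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mom}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\LARGE\textbf{Global convergence of rational iterations for the\\[4pt]
matrix $p$th root and the matrix sector function}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quotation}
\noindent\textbf{Abstract} We show that a rational iteration $X_{l+1}=\varphi(X_l,A)$, with $X_0$ rational in $A$, can converge to the principal $p$th root of every admissible matrix $A$ if and only if $p\le3$. The same holds for the matrix sector function. For $p=3$ we give an explicit iteration, which converges linearly. For $p\ge3$ no superlinear iteration with one matrix sequence converges globally, even if it uses convergent scalar parameters. In contrast, for every $p\ge4$ and $q\ge2$ there is an iteration of order at least $q$, with three matrix sequences and one geometric scalar sequence, that converges globally without breakdown. This last result is an existence theorem, with no estimate of the degree of the iteration. All statements concern exact arithmetic.

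\noindent\textbf{Keywords:} matrix $p$th root; matrix sector function; rational matrix iteration; global convergence; Julia set
\newline\noindent{\small\textbf{2020 AMS subject classifications} 65F60; 37F10; 41A20}
\end{quotation}

\section{\textbf{Introduction}}

Fix an integer $p\ge2$ and put $\omega=e^{2\pi i/p}$, $\Omega=\C\setminus(-\infty,0]$. A matrix $A$ with spectrum in $\Omega$ has a principal $p$th root $A^{1/p}$, whose eigenvalues lie in the sector
\[
S=\{z\ne0:\ |\arg z|<\pi/p\}.
\]
The matrix sector function \cite{stw} is $\sect_p(A)=A(A^p)^{-1/p}$; it is defined when $A^p$ has spectrum in $\Omega$. For $p=2$ both functions can be computed by rational iterations that converge whenever the function is defined \cite{hig}. For example, Newton's iteration $x_{l+1}=(x_l+a/x_l)/2$, $x_0=1$, satisfies
\begin{equation}\label{newton}
\frac{x_l-\sqrt a}{x_l+\sqrt a}=\kappa(a)^{2^l},\qquad\text{where}\quad \kappa(a)=\frac{1-\sqrt a}{1+\sqrt a}
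\end{equation}
maps $\Omega$ conformally onto the unit disc.

For general $p$, Laszkiewicz and Zi\c{e}tak \cite{lz} introduced the iterations
\begin{equation}\label{pade}
x_{l+1}=x_l\,r_{km}(1-x_l^p),\qquad x_0=a,
\end{equation}
for $\sect_p(a)$, where $r_{km}(t)$ is the $[k/m]$ Pad\'e approximant of $(1-t)^{-1/p}$. They conjectured the following estimate, which Karp and Lin \cite{kl} proved by means of Schwarz's lemma (see also \cite{gklz}).

\begin{theorem}\label{thkl}
If $k\ge m-1\ge0$ and $|1-a^p|<1$, then the iterates \eqref{pade} satisfy
$|1-x_l^p|\le|1-a^p|^{(k+m+1)^l}$.
\end{theorem}

This covers only part of the domain, and so do the other standard convergence theorems. Iannazzo proved convergence to $a^{1/p}$ on a half-disc for Newton's method \cite{ian1} and on the right half-plane for Halley's method \cite{ian2}. His algorithms treat a general matrix by computing a square root first. For the minimax iterations of Gawlik \cite{gaw}, whose coefficients change from step to step, experiments show fractal regions of convergence when $p>2$. Bini, Higham and Meini \cite{bhm} reach the whole domain through the sign function of a block companion matrix, but the number of blocks grows with $p$.

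For a pure iteration $x_{l+1}=h(x_l)$, $x_0=a$, the obstruction is well known (cf.\ \cite{ian2}): all basins of $h$ have the same boundary, so they cannot be three or more sectors. This argument does not apply once the iteration function depends on $a$. We therefore consider arbitrary iterations
\begin{equation}\label{it}
x_{l+1}=\varphi(x_l,a),\qquad x_0=x_0(a),
\end{equation}
where $\varphi$ and $x_0$ are rational functions with complex coefficients. We assume that no denominator vanishes identically, and regard each $x_l(a)$ as a rational map of the Riemann sphere $\widehat\C$. An iteration \emph{converges globally} to a function if it converges to it at every point of its domain. If $x_l(a)$ converges globally to $a^{1/p}$, then
\begin{equation}\label{swap}
y_l(a)=a\,x_l(a^{-p})
\end{equation}
is generated by an iteration of the same kind and converges globally to $\sect_p(a)$.

\begin{problem}\label{prob}
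For which $p$ does some iteration \eqref{it} converge globally to $a^{1/p}$ or to $\sect_p(a)$? If several coupled sequences are allowed, must their number grow with $p$ for the convergence to be global and superlinear?
\end{problem}

We answer both questions. An iteration \eqref{it} with this property exists exactly for $p=2$ and $p=3$ (Theorem~\ref{thone}). For $p\ge3$, one sequence cannot give global superlinear convergence, even with convergent scalar parameters (Theorem~\ref{thsuper}). Three sequences and one scalar parameter always can, with an error bound on all of $\Omega$ that resembles \eqref{newton} (Theorem~\ref{ththree}).

The negative part of Theorem~\ref{thone} uses Tan Lei's method \cite{tan} of passing from the parameter plane to the dynamical plane, together with a theorem of Eremenko and van Strien \cite{evs}. Favre and Gauthier \cite[Theorem~A]{fg} combined these tools to study families of polynomials whose bifurcation locus lies on a smooth curve, and Lemma~\ref{lmcircle} follows their strategy for rational maps. McMullen's impossibility theorem \cite{mcm} is similar in spirit, but it concerns finding an unspecified root of a general polynomial and does not apply to $x^p-a$.

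\section{\textbf{Main Results}}

Two lemmas come first. One carries the Schwarz lemma argument of \cite{kl} from a disc to the slit plane.

\begin{lemma}\label{lmschwarz}
If $\mu:\Omega\to\Omega$ is holomorphic and $\mu(a)=1+O((a-1)^n)$ as $a\to1$, where $n\ge1$, then $|\kappa(\mu(a))|\le|\kappa(a)|^n$ on $\Omega$.
\end{lemma}

\begin{proof}
The self-map $\kappa\circ\mu\circ\kappa^{-1}$ of the unit disc vanishes to order at least $n$ at $0$.
\end{proof}

The other describes what must happen where the limit of an iteration jumps. For the basic facts on Julia sets used in its proof we refer to \cite{mil}. We also need the theorem of Eremenko and van Strien \cite{evs} (see also \cite[Theorem~2]{be}): \emph{if a nonempty relatively open subset of the Julia set of a rational map lies on a smooth curve, then the whole Julia set lies on a circle of $\widehat\C$.}

\begin{lemma}\label{lmcircle}
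Let a diameter $I$ divide a disc $D$ into open half-discs $D^\pm$. Let $\varphi_a$, $a\in D$, be a holomorphic family of rational maps of degree at least $2$. Let $x_0,f^+,f^-:D\to\widehat\C$ be holomorphic, with $f^+(a)$ and $f^-(a)$ distinct fixed points of $\varphi_a$ for each $a$. Suppose that the iterates $x_l(a)=\varphi_a^l(x_0(a))$ tend to $f^\pm(a)$ for every $a\in D^\pm$. Then there are $b\in I$ and a circle $\Gamma$ such that $f^+(b)$ and $f^-(b)$ are symmetric with respect to $\Gamma$, and all other fixed points of $\varphi_b$ lie on $\Gamma$.
\end{lemma}

\begin{proof}
We use repeatedly that if some $x_l(a)$ lies on a cycle of period greater than $1$, then the orbit diverges, so $a\in I$.

Shrink $D$ about its centre so that some repelling cycle of period $n\ge3$ moves holomorphically over $D$ and stays repelling. The family $\{x_l\}$ is not normal in $D$, since a limit function would equal both $f^+$ and $f^-$. Normalize three points of the cycle to $0,1,\infty$ and apply Montel's theorem. This gives $k$, $b\in D$ and a point $y(a)$ of the cycle with $x_k(b)=y(b)$. By the first paragraph, $b\in I$ and $x_k\not\equiv y$.

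Let $\lambda(a)$ be the multiplier of the cycle. For $a$ near $b$ there are linearizing maps $\psi_a:\C\to\widehat\C$, holomorphic in $a$ and locally injective at $0$, such that $\psi_a(0)=y(a)$ and $\varphi_a^n(\psi_a(u))=\psi_a(\lambda(a)u)$. Write $x_k(a)=\psi_a(h(a))$ with $h(a)=\beta(a-b)^m+\cdots$, $\beta\ne0$, and choose $\rho$ with $\rho^m=\lambda(b)$. For $a=b+\rho^{-j}s$ we have $(\lambda(a)/\lambda(b))^j\to1$ as $j\to\infty$. Hence
\[
x_{k+nj}(b+\rho^{-j}s)=\psi_a\bigl(\lambda(a)^jh(a)\bigr)\longrightarrow\Psi(s):=\psi_b(\beta s^m)
\]
locally uniformly in $s\in\C$. Pass to a subsequence along which the lines containing $\rho^j(I-b)$ converge to a line $I_\infty$.

Let $\mathcal J$ be the Julia set of $\varphi_b$. Suppose that $\Psi(s_0)$ is a repelling periodic point of period greater than $1$, and let $\tilde y(a)$ be its continuation. By Hurwitz's theorem, $x_{k+nj}(a)=\tilde y(a)$ has solutions $a=b+\rho^{-j}s_j$ with $s_j\to s_0$. They lie on $I$, so $s_0\in I_\infty$. Such periodic points are dense in $\mathcal J$ and $\Psi$ is open, so $\Psi^{-1}(\mathcal J)\subset I_\infty$. The set $\Psi^{-1}(\mathcal J)$ is nonempty and has no isolated points, so it contains a point at which $\Psi$ is locally injective. Thus a nonempty relatively open subset of $\mathcal J$ lies on a smooth curve, and $\mathcal J$ lies on a circle $\Gamma$. The reflection $\sigma$ in $\Gamma$ commutes with $\varphi_b$, because the rational maps $\sigma\varphi_b\sigma$ and $\varphi_b$ agree on the infinite set $\mathcal J$.

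Neither of the fixed points $f^\pm(b)$ is repelling. Indeed, an orbit can converge to a repelling fixed point only by landing on it. If $f^+(b)$ were repelling, then for some $l$ we would have $x_l(a)=f^+(a)$ for uncountably many $a\in D^+$. This would then hold on all of $D$, contrary to the assumption on $D^-$. The same argument applies to $f^-$.

The Fatou set $\widehat\C\setminus\mathcal J$ is connected unless $\mathcal J=\Gamma$, in which case it consists of two discs. Each component is completely invariant under $\varphi_b^2$, so none is a Siegel disc. A fixed point on $\Gamma$ has a real multiplier. Hence every nonrepelling fixed point is attracting or parabolic, and attracts a component of the Fatou set. Since $f^+(b)\ne f^-(b)$, there are two components, one attracted to each of these points. The reflection $\sigma$ exchanges the components, so it exchanges $f^+(b)$ and $f^-(b)$. Any other fixed point belongs to neither component, and therefore lies on $\Gamma$.
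\end{proof}

The lemma restricts the branch points that the limit of \eqref{it} can have.

\begin{theorem}\label{thbranch}
Suppose that an iteration \eqref{it} converges at every point of a slit disc $\{a\in\Omega:|a|<r\}$ to a meromorphic function $f$. Then near $0$ we have $f(a)=g(a^{1/n})$, where $g$ is meromorphic at $0$ and $n\le3$.
\end{theorem}

\begin{proof}
If $\varphi(x,a)\equiv x$, then $f=x_0$ is rational. Otherwise the equation $\varphi(f(a),a)=f(a)$ shows that $f$ is algebraic, so it has a Puiseux expansion $f(a)=g(a^{1/n})$. Take $n$ minimal and suppose that $n\ge4$. Put $\xi=e^{2\pi i/n}$. For small $z\ne0$ the $n$ numbers $f_j(z)=g(\xi^jz)$, $j$ modulo $n$, are distinct fixed points of $\varphi(\cdot,z^n)$. In particular $\varphi(\cdot,a)$ has a constant degree, at least $2$, for small $a\neq0$.

Near a point of the negative axis let $z$ be the branch of $a^{1/n}$ with argument close to $\pi/n$. The limit of the iteration is $f_0(z)$ above the axis and $f_{-1}(z)$ below it. On a circle, the ratio of the distances to two symmetric points is constant. So Lemma~\ref{lmcircle} gives arbitrarily small $z\ne0$ at which
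\begin{equation}\label{apol}
\left|\frac{f_j-f_0}{f_j-f_{-1}}\right|\quad\text{has the same value for }j=1,\dots,n-2.
\end{equation}
Let $z^m$ be the lowest power occurring in $g$ with $n\nmid m$, and put $\tau=\xi^m\ne1$. As $z\to0$, the ratio in \eqref{apol} tends to $|\tau^j-1|/|\tau^j-\tau^{-1}|\in[0,\infty]$. This limit is $1/|1+\tau|$ for $j=1$ and $|1+\tau|$ for $j=n-2$. Hence both equal $1$, and $\tau$ is a primitive cube root of unity. Then $3\mid n$, so $n\ge6$ and $j=3$ is allowed in \eqref{apol}. But for $j=3$ the limit is $0$, a contradiction.
\end{proof}

We can now answer the first question of Problem~\ref{prob}.

\begin{theorem}\label{thone}
An iteration \eqref{it} that converges globally to $a^{1/p}$, or to $\sect_p(a)$, exists if and only if $p\le3$. For $p=3$ one may take
\begin{equation}\label{cube}
x_{l+1}=\frac{x_l^2+ax_l+a}{x_l^2+x_l+a},\qquad x_0=1,
\end{equation}
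for the root. Its denominators do not vanish on $\Omega$, and
\begin{equation}\label{cubeerr}
\bigl|\kappa\bigl(x_l/a^{1/3}\bigr)\bigr|\le|\kappa(a)|^{2l+1},\qquad a\in\Omega.
\end{equation}
\end{theorem}

\begin{proof}
Let $p\ge4$. Theorem~\ref{thbranch} excludes global convergence to $a^{1/p}$. Suppose that \eqref{it} converges globally to $\sect_p(a)$. Then $\varphi(x,a)\not\equiv x$, and $\varphi(\omega^j,a)\equiv\omega^j$ for all $j$, so $\varphi$ has degree at least $2$ in $x$. Apply Lemma~\ref{lmcircle} on a small disc, centred on the ray $\arg a=-\pi/p$, where this degree does not drop. We obtain \eqref{apol} with $f_j=\omega^j$ and $n=p$. The cases $j=1$ and $j=p-2$ give $|1+\omega|=1$, which is false.

By \eqref{newton} and \eqref{swap} it remains to prove the claims about \eqref{cube}. Write one step as
\[
x\mapsto\frac{y+a}{y+1},\qquad y=x+\frac ax.
\]
Let $\theta=\arg a\in(0,\pi)$, and let $x\ne0$ have argument in $[0,\theta]$. Then so does $a/x$, and hence so does $y$. The numbers $y+1$ and $y+a$ are nonzero, and
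\[
0\le\arg(y+1)\le\arg y\le\arg(y+a)\le\theta.
\]
So the denominator $x(y+1)$ is nonzero, and the new iterate is again nonzero with argument in $[0,\theta]$. The case $\theta<0$ follows by conjugation, and for $a>0$ all iterates are positive. Thus $x_l/a^{1/3}$ is a holomorphic self-map of $\Omega$. With $r=a^{1/3}$ we have
\[
x_{l+1}-r=\frac{(1-r)(x_l-r^2)}{x_l^2+x_l+a}\,(x_l-r),
\]
so $x_l-r=O((a-1)^{2l+1})$ by induction. Lemma~\ref{lmschwarz} gives \eqref{cubeerr}.
\end{proof}

\textbf{Remark.} The convergence in \eqref{cubeerr} is locally uniform, so by the Cauchy integral formula it carries over to matrices, diagonalizable or not. Thus the iterations
\begin{align*}
X_{l+1}&=(X_l^2+AX_l+A)(X_l^2+X_l+A)^{-1}, & X_0&=I,\\
Y_{l+1}&=(A^2Y_l^2+Y_l+A)(AY_l^2+A^2Y_l+I)^{-1}, & Y_0&=A,
\end{align*}
are well defined and converge to $A^{1/3}$ and $\sect_3(A)$, respectively, whenever that matrix is defined. The scalar convergence factor of \eqref{cube} is $(1-r)^2/(1+r+r^2)$.

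\medskip

We turn to superlinear convergence, and allow scalar parameters. Consider
\begin{equation}\label{itpar}
x_{l+1}=\varphi(x_l,t_l,a),\qquad x_0=x_0(a),
\end{equation}
where $\varphi$ and $x_0$ are rational, and $t_l\in\C^n$ is independent of $a$ and tends to a limit $t_*$. We call \eqref{itpar} \emph{superlinear} for $f$ if, for all but finitely many $a$ in the domain of $f$, the function $\varphi$ is regular at $(f(a),t_*,a)$, and $\varphi=f(a)$, $\partial\varphi/\partial x=0$ at that point. This class contains the nontrivial Pad\'e iterations and the minimax iterations of \cite{gaw}.

\begin{theorem}\label{thsuper}
Let $p\ge3$, and let \eqref{itpar} be superlinear for $f(a)=a^{1/p}$ or for $f(a)=\sect_p(a)$. Then every disc centred on a cut of $f$ contains a nonempty open set at no point of which $x_l(a)$ converges to $f(a)$.
\end{theorem}

\begin{proof}
For the root, $\varphi(z,t_*,z^p)=z$ and $\varphi_x(z,t_*,z^p)=0$ are identities between rational functions of $z$. So for all but finitely many $a$, the function $\varphi$ is regular at $(z,t_*,a)$ for every $p$th root $z$ of $a$, and each such $z$ is a superattracting fixed point of $\varphi(\cdot,t_*,a)$. For the sector function the same holds for the points $\omega^j$.

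Choose a nonexceptional point $b\neq0$ of the cut in the given disc. Since $p\ge3$, one of these fixed points differs from both one-sided limits of $f$ at $b$. There are a closed disc $B$ around it, a small disc $D$ around $b$ and an index $l_0$ such that $\varphi(B,t_l,a)\subset B$ for $a\in D$, $l\ge l_0$, and such that $f$ takes no value in $B$ on $D$.

Suppose that $x_l\to f$ on a dense subset of $D$. Then the functions $x_l$, $l\ge l_0$, omit $B$ on that subset, and hence omit its interior on $D$. By Montel's theorem a subsequence converges on $D$ to a continuous map into $\widehat\C$. This map agrees with $f$ on a dense set, which is impossible because $f$ jumps at $b$.
\end{proof}

The rest of the paper shows that three sequences suffice. From now on $p\ge4$ and $q\ge2$ are fixed integers, and sums over $j$ run over the residues modulo $p$. For a function $w$ put
\[
v_j=(1,\omega^j,\omega^{2j},\omega^{3j}),\qquad \mom w(z)=\sum_jw(\omega^jz)\,v_j,
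\]
with coordinates numbered $0,\dots,3$. If $w$ is a real polynomial, then $z^k\mom w_k(z)$ is a real polynomial in $a=z^p$. If moreover $w(z)$ dominates the other values $w(\omega^jz)$ for $z\in S$, then the rational function $z^k\mom w_k/\mom w_0$ of $a$ is close to $a^{k/p}$.

The classical idea of Bernoulli and Graeffe produces such polynomials by repeated squaring of $1+z$, but this requires all $p$ coefficients of $w$ modulo $z^p-a$. We keep only the four coordinates of $\mom w$. Near a boundary ray of $S$ only two of the values $w(\omega^jz)$ compete, and four coordinates suffice to recover two terms. Near $z=0$ and $z=\infty$ all $p$ values are comparable. There we use the scalar parameter to keep $w$ close to a fixed model function.

Let $T=\{z\in\overline S:\im z\ge0\}$, $J=\{1,\dots,p-2\}$ and $c=\cos(\pi/p)-\cos(2\pi/p)>0$. For $\zeta\in\overline S$ and all $j$ we have $\re(\omega^j\zeta)\le\re\zeta$, and hence $|1+\omega^j\zeta|\le|1+\zeta|$. For $\zeta\in T$ and $j\in J$ we have $\re(\omega^j\zeta)\le\re\zeta-c|\zeta|$, and hence
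\begin{equation}\label{dom}
\left|\frac{1+\omega^j\zeta}{1+\zeta}\right|\le\exp\left(-\frac{c|\zeta|}{(1+|\zeta|)^2}\right).
\end{equation}

\begin{lemma}\label{lmsections}
For $k\in\mathbb Z$ let $e_k(\zeta)$ be the sum of $\zeta^n/n!$ over all $n\ge0$ with $n\equiv k\pmod p$. Then $e_{k-1}(\zeta)\ne\omega^{-1}e_k(\zeta)$ for $\zeta\in T\setminus\{0\}$.
\end{lemma}

\begin{proof}
For $0<\theta<\pi/p$ and $s\ge0$ put $y_k(s)=e^{-ik\theta}e_k(se^{i\theta})$. Then $y_k'=y_{k-1}$ and $y_{k-p}=e^{ip\theta}y_k$. For $0\le k-n\le p$ let $D_{n,k}=\im(y_n\overline{y_k})/\sin p\theta$. We have $D_{n+p,k+p}=D_{n,k}$, $D_{k,k}=0$, $D_{k-p,k}=|y_k|^2$, and
\[
D_{n,k}'=D_{n-1,k}+D_{n,k-1},\qquad D_{n,k}(0)=0\qquad(0<k-n<p).
\]
This is a finite linear system with nonnegative coefficients and nonnegative forcing terms $|y_k|^2$, so all $D_{n,k}\ge0$. Therefore $D_{n,k}'\ge D_{n-1,k}$, and $p-1$ integrations give
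\[
D_{k-1,k}(s)\ge\int_0^s\frac{(s-u)^{p-2}}{(p-2)!}\,|e_k(ue^{i\theta})|^2\,du.
\]
For fixed $s>0$ the integral has a positive lower bound $\beta$ on $0\le\theta\le\pi/p$. Thus
\[
\im\Bigl(e^{i\theta}e_{k-1}(se^{i\theta})\,\overline{e_k(se^{i\theta})}\Bigr)\ge\beta\sin p\theta,\qquad0\le\theta\le\pi/p.
\]
Suppose that $e_{k-1}=\omega^{-1}e_k$ at $se^{i\theta_0}$. There the left side equals $\sin(\theta_0-2\pi/p)|e_k|^2$, and the sine is negative, so $e_k=e_{k-1}=0$. The left side is then $O((\theta-\theta_0)^2)$. This is impossible, since the zeros of $\sin p\theta$ are simple.
\end{proof}

The model function is a perturbed exponential. For $\delta_1,\dots,\delta_p\ge0$ put
\[
P(\zeta)=\prod_{i=1}^p(1+\delta_i\zeta),\quad E(\zeta)=e^\zeta P(\zeta),\quad U_j(\zeta)=\frac{E(\omega^j\zeta)}{E(\zeta)},\quad m^\pm(\zeta)=\sum_jU_j(\zeta)\,v_{\pm j}.
\]
Whatever the $\delta_i$ are,
\begin{equation}\label{U}
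|E|\ge1\ \text{ and }\ |U_j|\le1\ \text{ on }\overline S,\qquad |U_j(\zeta)|\le e^{-c|\zeta|}\ \text{ for }\zeta\in T,\ j\in J.
\end{equation}
Also $U_j(\bar\zeta)=\overline{U_{-j}(\zeta)}$, so $m^\pm(\bar\zeta)=\overline{m^\pm(\zeta)}$. For $m\in\C^4$ write $H(m)=m_1-\omega^{-1}m_0$.

\begin{lemma}\label{lmmodel}
There are $\delta_1,\dots,\delta_p>0$ and $\gamma>0$ such that
\begin{enumerate}
\item[(a)] $|H(m^+(\zeta))|\ge\gamma$ and $|H(m^-(\bar\zeta))|\ge\gamma$ for $\zeta\in T$;
\item[(b)] $m^\pm(\zeta)\notin\C v_k$ for all $\zeta\in\overline S$ and all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two moduli in (a) are those of $h^\pm(\zeta)=\sum_j(\omega^{\pm j}-\omega^{\mp1})U_j(\zeta)$. The term $j=-1$ vanishes, so by \eqref{U} we have $|h^\pm|\ge|1-\omega|/2$ outside a compact part of $T$ that does not depend on the $\delta_i$. If all $\delta_i=0$, then
\[
e^\zeta h^+=p(e_{-1}-\omega^{-1}e_0),\qquad e^\zeta h^-=-p\omega(e_0-\omega^{-1}e_1).
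\]
These functions do not vanish at $0$, nor elsewhere in $T$ by Lemma~\ref{lmsections}. Hence (a) holds for all sufficiently small $\delta_i$.

Statement (b) holds at $\zeta=0$, where $m^\pm=(p,0,0,0)$. For $\zeta\ne0$ consider the class of $\sum_je^{\omega^j\zeta}P(\omega^j\zeta)v_{\pm j}$ in $\C^4/\C v_k\cong\C^3$. It is an affine function of the coefficients of $\zeta,\dots,\zeta^p$ in $P$. For complex coefficients this function is onto, because the values $P(\omega^j\zeta)$ can be prescribed and the $v_j$ span $\C^4$. For real coefficients it therefore has real rank at least $3$. So the pairs $(\zeta,P)\in(\C\setminus\{0\})\times\R^p$ at which it vanishes are covered by countably many submanifolds of dimension $p-1$, and their projection to $\R^p$ has measure zero. The polynomials $P$ with small distinct $\delta_i>0$ fill an open subset of $\R^p$, so one of them satisfies (b).
\end{proof}

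We fix these $\delta_i$. The next lemma gives a rational expression that approximately recovers a power of $w(z)$ from $\mom w(z)$.

\begin{lemma}\label{lmforms}
There are real homogeneous polynomials $Q=Q_1,Q_2,\dots,Q_n$ on $\C^4$ of a common degree $d\geq1$, and real polynomials $R_i^\pm$ with $R_i^\pm(0)=0$, with the following properties.
\begin{enumerate}
\item[(a)] Every $Q_i$ vanishes at $v_1,\dots,v_{p-1}$.
\item[(b)] $Q(v_0+uv_{\pm1})=1$ for all $u\in\C$, and $Q=0$ on $\C v_j+\C v_{j+1}$ for $j\in J$.
\item[(c)] The function
\[
\Lambda(m;\zeta,\zeta')=Q(m)+\sum_{i=1}^n\left[R_i^+\Bigl(\frac1{1+\zeta}\Bigr)+R_i^-\Bigl(\frac1{1+\zeta'}\Bigr)\right]Q_i(m)
\]
satisfies $|\Lambda(m^+(\zeta);\zeta,\infty)-1|\le\frac14$ and $|\Lambda(m^-(\zeta);\infty,\zeta)-1|\le\frac14$ for $\zeta\in\overline S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi\subset\mathbb P^3$ be the union of the $p$ lines joining $v_j$ to $v_{j+1}$. Any four of the $v_j$ are linearly independent. So only consecutive lines meet, and they meet transversally at a point $v_j$. At $\alpha v_j+\beta v_{j+1}$ prescribe the value $\alpha^d$ if $j=0$, the value $\beta^d$ if $j=-1$, and $0$ otherwise. These forms agree at the points $v_j$, so they define a section of $\mathcal O_\Pi(d)$. By Serre's vanishing theorem \cite[Theorem~III.5.2]{har}, applied to the ideal sheaf of $\Pi$, for large $d$ every such section extends to a form of degree $d$ on $\C^4$. Take such a $d\ge p-1$. We obtain $Q$ satisfying (b), and we make it real by averaging $Q(m)$ and $\overline{Q(\bar m)}$.

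The space of forms of degree $d$ vanishing at $v_1,\dots,v_{p-1}$ is invariant under conjugation, so $Q$ extends to a real basis $Q_1,\dots,Q_n$ of it. Products of linear forms show that the common zeros of the $Q_i$ are exactly the multiples of $v_1,\dots,v_{p-1}$.

The map $s=1/(1+\zeta)$ takes $\overline S\cup\{\infty\}$ onto a closed Jordan domain. Let $\mathcal A$ be the algebra of functions of $s$ continuous on this domain and holomorphic inside; it is isomorphic to the disc algebra. Fix a sign and put $g_i=Q_i(m^\pm(\zeta))$. These functions are bounded, so $sg_i\in\mathcal A$. By \eqref{U}, (b) and conjugation, $g_1\to1$ as $\zeta\to\infty$ in $\overline S$, so $g_1\in\mathcal A$ as well. By Lemma~\ref{lmmodel}(b), the functions $g_1,sg_1,\dots,sg_n$ have no common zero. Elements of the disc algebra without a common zero generate the unit ideal \cite[Theorem~18.18]{rud}. Hence
\[
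\alpha g_1+\sum_i\beta_i\,sg_i=1
\]
for some $\alpha,\beta_i\in\mathcal A$, and $\alpha=1$ at $s=0$. We rewrite this as $g_1+\sum_ir_ig_i=1$, where $r_i\in\mathcal A$ and $r_i(0)=0$. The identity persists when $r_i(s)$ is replaced by its average with $\overline{r_i(\bar s)}$. By Mergelyan's theorem these averages are uniform limits of real polynomials vanishing at $0$. Sufficiently close approximations $R_i^\pm$ give (c).
\end{proof}

Let $N$ bound the degrees of the $R_i^\pm$. Below, $C$ denotes constants that depend only on $p$, $q$, $P$ and $\Lambda$. We choose, in this order, a small $\varepsilon\in(0,1/2)$, a large $K\ge1/\varepsilon$, and a large multiple $M$ of $p$ with $M\ge\max(K^2,2qN)$. The proofs impose finitely many conditions on each of these, in terms of the earlier choices only. Put $\eta=\varepsilon/p!$.

Given $0<t\le1/M$, write $\zeta=z/t$ and $\zeta'=1/(tz)$. We divide $\overline S\cup\{\infty\}$ into the \emph{inner zone} $|\zeta|\le K$, the \emph{outer zone} $|\zeta'|\le K$, and the \emph{middle zone}, where $|\zeta|,|\zeta'|\ge K$. Since $\zeta\zeta'\ge M^2$, we have $|\zeta'|\ge K$ in the inner zone and $|\zeta|\ge K$ in the outer zone.

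Let $w$ be a real polynomial with $w(0)=1$ whose degree is divisible by $p$. Let $w^*$ be the multiple of $z^{\deg w}w(1/z)$ with $w^*(0)=1$, and put
\begin{equation}\label{u}
u_j(z)=\frac{w(\omega^jz)}{w(z)}=\frac{w^*(\omega^{-j}/z)}{w^*(1/z)},\qquad m(z)=\sum_ju_j(z)v_j=\frac{\mom w(z)}{w(z)}.
\end{equation}
We call $w$ \emph{$t$-admissible} if
\begin{enumerate}
\item[(A1)] $w$ has no zeros in $\overline S$;
\item[(A2)] $|w(ts)-E(s)|\le\eta$ and $|w^*(ts)-E(s)|\le\eta$ for all $s\in\C$ with $|s|\le K$;
\item[(A3)] $|u_j(z)|\le\varepsilon$ for $j\in J$ and all $z\in T$ in the middle zone.
\end{enumerate}
By (A2), \eqref{U} and the inequality $2\eta/(1-\eta)\le\varepsilon$, an admissible $w$ satisfies, for all $j$,
\begin{equation}\label{close}
|u_j(z)-U_j(\zeta)|\le\varepsilon\ \text{ (inner zone)},\qquad |u_j(z)-U_{-j}(\zeta')|\le\varepsilon\ \text{ (outer zone)}.
\end{equation}
So in these zones $m(z)$ is within $C\varepsilon$ of $m^+(\zeta)$ and $m^-(\zeta')$, respectively.

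\begin{lemma}\label{lmadm}
If $w$ is $t$-admissible, then $|u_j|\le1$ on $\overline S$ for all $j$. Moreover, $\mom w_0$ has no zeros in $S$, and $\mu=\mom w_1/\mom w_0$ maps $S$ into $\Omega$.
\end{lemma}

\begin{proof}
The rational function $u_j$ has no pole in $\overline S\cup\{\infty\}$. By the maximum principle and conjugation, it suffices to bound all the $u_j$ on the ray $\arg z=\pi/p$. There $u_0=1$, and $|u_{-1}|=1$ because $\omega^{-1}z=\bar z$. Let $j\in J$. In the middle zone (A3) applies. By (A2) and Schwarz's lemma, $|w(ts)-E(s)|\le\eta|s|/K$ for $|s|\le K$. So in the inner zone, by \eqref{U} and concavity,
\[
|w(z)|-|w(\omega^jz)|\ge1-e^{-c|\zeta|}-2\eta\frac{|\zeta|}K\ge(1-e^{-cK}-2\eta)\frac{|\zeta|}K\ge0.
\]
In the outer zone we apply the same estimate to $w^*$ at the point $1/\bar z$.

Next we show that $m_0(z)$ and $m_1(z)$ are positive for $z>0$. They are real. In the middle zone $u_{-1}=\overline{u_1}$, so $|u_j|\le\varepsilon$ for all $j\ne0$, and both numbers exceed $1-p\varepsilon>0$. In the inner zone, $m_k(z)$ is a positive multiple of the part of $w(t\zeta)$ with exponents congruent to some $r\in\{0,\dots,p-1\}$ modulo $p$. The same part of $E(\zeta)$ is at least $\zeta^r/r!$. The difference of the two parts is bounded by $\eta$ on the disc of radius $K$ and vanishes to order $r$ at $0$, so its modulus is at most $\eta(\zeta/K)^r<\zeta^r/r!$. Hence $m_k(z)>0$. The outer zone is treated in the same way, using $w^*$.

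We have $H(m(z))\ne0$ on $T\cup\{\infty\}$. In the inner and outer zones this follows from \eqref{close} and Lemma~\ref{lmmodel}(a). In the middle zone, $|H(m(z))-(1-\omega^{-1})|\le2p\varepsilon$. Thus $m_0$ and $m_1$ have no common zero in $T$, and $\mu\ne\omega^{-1}$ on $T\cup\{\infty\}$.

The rational function $\mu$ is not constant, since $\mu(0)=0<\mu(1)$. As $z\mu(z)$ is a real rational function of $z^p$, the values of $\mu$ on the boundary of $T\cup\{\infty\}$ lie in $\R\cup e^{-i\pi/p}\R\cup\{\infty\}$. They therefore avoid the open sector $V=\{x:-\pi<\arg x<-\pi/p\}$. So the image $\mu(T^\circ)$ of the interior of $T$ meets $V$ in a set that is both open and closed in $V$. This set omits $\omega^{-1}\in V$, and is therefore empty. Being open, $\mu(T^\circ)$ also misses the closure of $V$ in $\widehat\C$, which contains $(-\infty,0]\cup\{\infty\}$. Hence $\mu\in\Omega$ and $m_0\ne0$ on $T^\circ$. Conjugation and the statement for $z>0$ complete the proof.
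\end{proof}

We now define one step of the iteration on polynomials. Put
\[
B(s)=(1+s)^MP(Ms),\qquad b(z)=z^{M+p}B(\zeta)B(\zeta'),\qquad L(z)=\Lambda(\mom w(z);\zeta,\zeta').
\]
Note that $b$ is a self-reciprocal polynomial of degree $2(M+p)$.

\begin{lemma}\label{lmstep}
If $w$ is $t$-admissible, then a nonzero constant multiple $w^+$ of $L^qb$ is a $(t/M)$-admissible polynomial. If all $u_j$ with $j\ne0$ vanish to order at least $\nu\ge1$ at $z=1$, then the corresponding ratios $u_j^+$ of $w^+$ vanish there to order at least $q\nu$.
\end{lemma}

\begin{proof}
By homogeneity,
\begin{equation}\label{G}
G_j(z):=\frac{L(\omega^jz)}{w(z)^d}=\Lambda\Bigl(\sum_{k=0}^{p-1}u_k(z)v_{k-j};\ \omega^j\zeta,\ \omega^{-j}\zeta'\Bigr).
\end{equation}
The first argument of $\Lambda$ is bounded by $C$ on $\overline S$, by Lemma~\ref{lmadm}. The terms containing $R_i^+$ are at most $C/K\le C\varepsilon$ where $|\zeta|\ge K$, and likewise for $R_i^-$ where $|\zeta'|\ge K$. For $z\in T$ in the middle zone, the first argument is within $C\varepsilon$ of $v_{-j}+u_{-1}v_{-j-1}$. For such $z$, Lemma~\ref{lmforms}(b) gives
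\begin{equation}\label{Gmid}
|G_0-1|\le C\varepsilon,\qquad|G_j|\le C\varepsilon\quad(j\in J).
\end{equation}
In the other two zones, \eqref{close} and Lemma~\ref{lmforms}(c) give $|G_0-1|\le\frac14+C\varepsilon$. Using conjugation, we conclude that for small $\varepsilon$
\begin{equation}\label{G0}
|G_0-1|\le\tfrac12\quad\text{on }\overline S\cup\{\infty\}.
\end{equation}

The only possible finite poles of the real rational function $L$ are $-t$ and $-1/t$, of order at most $N$. The polynomial $b$ vanishes at both points to order at least $M\ge qN$, so $L^qb$ is a polynomial. By \eqref{G0} it has no zeros in $\overline S$, and its degree is $qd\deg w+2(M+p)$, which is divisible by $p$. We normalize it by $w^+(0)=1$. This proves (A1).

For (A2), the function $L(ts)$ is holomorphic and bounded by $C$ on $|s|\le\frac12$, and $|L(0)|\ge\frac12$. Hence $|L(ts/M)/L(0)-1|\le CK/M$ for $|s|\le K$. Also
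\[
\frac{b(ts/M)}{b(0)}=\Bigl(1+\frac sM\Bigr)^MP(s)\,\Bigl(1+\frac{t^2s}M\Bigr)^M\prod_{i=1}^p\Bigl(1+\frac{t^2s}{M^2\delta_i}\Bigr),
\]
which tends to $E(s)$ as $M\to\infty$, uniformly for $|s|\le K$ and $t\le1/M$. So the first half of (A2) holds once $M$ is large, independently of $w$ and $t$. The polynomial $(w^+)^*$ is a constant multiple of $\tilde L^qb$, where
\[
\tilde L(z)=\Lambda\Bigl(\sum_jw^*(\omega^{-j}z)v_j;\zeta',\zeta\Bigr),\qquad\tilde L(0)=G_0(\infty).
\]
The same estimates give the second half.

For (A3), let $j\in J$, and let $z\in T$ satisfy $|\zeta|,|\zeta'|\ge K/M$; this is the middle zone for $t/M$. Put
\[
\rho=\left|\frac{1+\omega^j\zeta}{1+\zeta}\right|\,\left|\frac{1+\omega^{-j}\zeta'}{1+\zeta'}\right|.
\]
Both factors are at most $1$, and so are the corresponding ratios for $P$. By \eqref{G0},
\[
|u_j^+(z)|\le|2G_j(z)|^q\rho^M.
\]
By continuity we may assume $\rho\ne0$. If $|\zeta|,|\zeta'|\ge K$, then \eqref{Gmid} gives $|u_j^+|\le(C\varepsilon)^q\le\varepsilon$, since $q\ge2$. Otherwise one of the points $\zeta,\overline{\zeta'}\in T$ has modulus in $[K/M,K]\subset[K/M,M/K]$, and \eqref{dom} gives $\rho\le e^{-cK/(4M)}$. The numbers $|1+\omega^j\zeta|^{-1}$ and $|1+\omega^{-j}\zeta'|^{-1}$ are at most $1/\rho$, so $|G_j|\le C\rho^{-N}$ by \eqref{G}. Therefore
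\[
|u_j^+|\le C\rho^{M-qN}\le C\rho^{M/2}\le Ce^{-cK/8}\le\varepsilon
\]
for large $K$. This proves (A3).

Finally, let $j\ne0$. By Lemma~\ref{lmforms}(a), $\Lambda(v_{-j};\cdot,\cdot)=0$. At $z=1$ we have $\zeta=\zeta'=1/t>1$, so the coefficients of $\Lambda$ in \eqref{G} are regular there. Hence $G_j=O((z-1)^\nu)$, and $u_j^+(z)=(G_j/G_0)^q\,b(\omega^jz)/b(z)=O((z-1)^{q\nu})$.
\end{proof}

This leads to the answer to the second question of Problem~\ref{prob}.

\begin{theorem}\label{ththree}
Let $p\ge4$ and $q\ge2$ be integers. There are an integer $M\ge2$, real polynomials $F_0,\dots,F_3$ in $x=(x^{(1)},x^{(2)},x^{(3)})$, $t$, $a$ and $a^{-1}$, and real rational functions $x_0^{(k)}(a)$ without poles in $\Omega$, such that the iteration
\begin{equation}\label{three}
x_{l+1}^{(k)}=\frac{F_k(x_l,t_l,a)}{F_0(x_l,t_l,a)}\quad(k=1,2,3),\qquad t_l=M^{-l-1},
\end{equation}
has the following properties, where $x_*=(a^{1/p},a^{2/p},a^{3/p})$.
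\begin{enumerate}
\item[(a)] No denominator vanishes for $a\in\Omega$, and $x_l\to x_*$ locally uniformly on $\Omega$.
\item[(b)] For all $a\in\Omega$ and $l\ge0$ we have $x_l^{(1)}/a^{1/p}\in\Omega$ and
\[
\bigl|\kappa\bigl(x_l^{(1)}/a^{1/p}\bigr)\bigr|\le|\kappa(a)|^{q^l}.
\]
\item[(c)] For each $a\in\Omega$ we have $F_0(x_*,0,a)\ne0$, and $F_k/F_0=a^{k/p}+O(\|x-x_*\|^q)$ as $x\to x_*$, uniformly for $t$ near $0$.
\end{enumerate}
Consequently, for every matrix $A$ with spectrum in $\Omega$, the matrix form of \eqref{three} is well defined, and $\|X_l^{(1)}-A^{1/p}\|=O(\theta^{q^l})$ for every $\theta<1$ that exceeds $|\kappa(\lambda)|$ at all eigenvalues $\lambda$ of $A$. The substitution \eqref{swap} gives a corresponding iteration for $\sect_p$.
\end{theorem}

\begin{proof}
Take
\[
w_0(z)=(1+z+\dots+z^{p-1})(1+z)^{M+1}\prod_{i=1}^p(1+M\delta_iz)\Bigl(1+\frac z{M\delta_i}\Bigr).
\]
This polynomial has degree $M+3p$, equals $w_0^*$, and has no zeros in $\overline S$. As $M\to\infty$, $w_0(s/M)\to E(s)$ uniformly for $|s|\le K$. On $\overline S$ each factor contributes at most $1$ to $|u_j|$; for the first factor the contribution is $|1-z|/|1-\omega^jz|$. By \eqref{dom}, the second factor contributes at most $e^{-cK/4}\le\varepsilon$ when $j\in J$, $z\in T$ and $K/M\le|z|\le M/K$. So $w_0$ is $t_0$-admissible. Also $w_0(\omega^j)=0$ for $j\ne0$.

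Define $w_{l+1}=w_l^+$, using $t=t_l$. By Lemma~\ref{lmstep}, $w_l$ is $t_l$-admissible, and its ratios $u_j$, $j\ne0$, vanish to order at least $q^l$ at $z=1$. Put
\begin{equation}\label{xl}
x_l^{(k)}(a)=z^k\,\frac{\mom{w_l}_k(z)}{\mom{w_l}_0(z)}=z^k\,\frac{\sum_j\omega^{jk}u_j(z)}{\sum_ju_j(z)},\qquad z=a^{1/p}.
\end{equation}
These are real rational functions of $a$, and by Lemma~\ref{lmadm} they have no poles in $\Omega$. The same lemma and Schwarz's lemma give $|u_j(z)|\le|\kappa(a)|^{q^l}$ for $j\ne0$, so $x_l\to x_*$ locally uniformly. Statement (b) follows from Lemmas~\ref{lmadm} and~\ref{lmschwarz}.

We must show that \eqref{xl} satisfies a recursion of the form \eqref{three}. Let
\[
W(x,t,z)=\Lambda\left(\Bigl(1,\frac{x^{(1)}}z,\frac{x^{(2)}}{z^2},\frac{x^{(3)}}{z^3}\Bigr);\frac zt,\frac1{tz}\right)^{q}t^{2(M+p)}B\Bigl(\frac zt\Bigr)B\Bigl(\frac1{tz}\Bigr).
\]
Since $M\ge qN$, this is a real polynomial in $x$, $t$, $z$ and $z^{-1}$. Therefore
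\[
F_k(x,t,a)=\sum_{z^p=a}z^k\,W(x,t,z),\qquad k=0,\dots,3,
\]
is a real polynomial in $x$, $t$, $a$ and $a^{-1}$. Let $a\in\Omega$ and $x=x_l(a)$. At each of the $p$ roots $z$ of $z^p=a$, the first argument of $\Lambda$ equals $\mom{w_l}(z)/\mom{w_l}_0(z)$. The numbers $\mom{w_l}_0(z)$ and $z^{M+p}$ are nonzero and depend only on $a$. Hence $W(x_l,t_l,z)=\beta_l(a)\,w_{l+1}(z)$ with $\beta_l(a)\ne0$, and
\[
F_k(x_l,t_l,a)=\beta_l(a)\,z^k\mom{w_{l+1}}_k(z),\qquad z=a^{1/p}.
\]
For $k=0$ this is nonzero by Lemma~\ref{lmadm}. This proves \eqref{three} and (a).

For (c), put $x=x_*$ and $z=\omega^ja^{1/p}$. The first argument of $\Lambda$ is then $v_{-j}$, and the coefficients of $\Lambda$ are regular near $t=0$. So for $j\ne0$ Lemma~\ref{lmforms}(a) gives $W(x,t,z)=O(\|x-x_*\|^q)$, uniformly for $t$ near $0$. For $j=0$ we have $W(x_*,0,z)=Q(v_0)^q\prod_i(M\delta_i)^2\ne0$. Substituting these into $F_k/F_0$ gives (c).

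For matrices, $X_l^{(k)}=x_l^{(k)}(A)$, and the matrices to be inverted are nonsingular by (a) and the spectral mapping theorem. The error bound follows from (b) and the Cauchy integral formula on the curve $|\kappa(a)|=\theta$.
\end{proof}

\textbf{Remark.} The second component of \eqref{three} for $p=6$ converges to the cube root. So for every $p\ge3$, with convergent scalar parameters allowed, the least number of sequences needed for global superlinear convergence is two or three. We do not know whether two always suffice. Nor do we know whether, for $p\ge4$, an iteration \eqref{it} that is not superlinear can converge to $a^{1/p}$ almost everywhere: Theorem~\ref{thone} excludes only convergence everywhere.

\medskip

\textbf{Remark.} We have not estimated $d$, $N$ or $M$, and we make no claim about the cost or the numerical stability of \eqref{three}.

\begin{thebibliography}{99}

\bibitem{be} W. Bergweiler, A. Eremenko, Meromorphic functions with linearly distributed values and Julia sets of rational functions, Proc. Amer. Math. Soc. 2009; 137:2329--2333.

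\bibitem{bhm} D. A. Bini, N. J. Higham, B. Meini, Algorithms for the matrix $p$th root, Numer. Algorithms 2005; 39:349--378.

\bibitem{evs} A. Eremenko, S. van Strien, Rational maps with real multipliers, Trans. Amer. Math. Soc. 2011; 363:6453--6463.

\bibitem{fg} C. Favre, T. Gauthier, The Arithmetic of Polynomial Dynamical Pairs, Princeton University Press, 2022; arXiv:2004.13801.

\bibitem{gaw} E. S. Gawlik, Rational minimax iterations for computing the matrix $p$th root, Constr. Approx. 2021; 54:1--34.

\bibitem{gklz} O. Gomilko, D. B. Karp, M. Lin, K. Zi\c{e}tak, Regions of convergence of a Pad\'e family of iterations for the matrix sector function and the matrix $p$th root, J. Comput. Appl. Math. 2012; 236:4410--4420.

\bibitem{har} R. Hartshorne, Algebraic Geometry, Springer, 1977.

\bibitem{hig} N. J. Higham, Functions of Matrices: Theory and Computation, SIAM, 2008.

\bibitem{ian1} B. Iannazzo, On the Newton method for the matrix $p$th root, SIAM J. Matrix Anal. Appl. 2006; 28:503--523.

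\bibitem{ian2} B. Iannazzo, A family of rational iterations and its application to the computation of the matrix $p$th root, SIAM J. Matrix Anal. Appl. 2008; 30:1445--1462.

\bibitem{kl} D. B. Karp, M. Lin, Convergence analysis of a Pad\'e family of iterations for the matrix sector function, arXiv preprint, 2011.

\bibitem{lz} B. Laszkiewicz, K. Zi\c{e}tak, A Pad\'e family of iterations for the matrix sector function and the matrix $p$th root, Numer. Linear Algebra Appl. 2009; 16:951--970.

\bibitem{mcm} C. McMullen, Families of rational maps and iterative root-finding algorithms, Ann. of Math. 1987; 125:467--493.

\bibitem{mil} J. Milnor, Dynamics in One Complex Variable, 3rd ed., Princeton University Press, 2006.

\bibitem{rud} W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.

\bibitem{stw} L. S. Shieh, Y. T. Tsay, C. T. Wang, Matrix sector functions and their applications to systems theory, IEE Proc. D 1984; 131:171--181.

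\bibitem{tan} Tan Lei, Similarity between the Mandelbrot set and Julia sets, Comm. Math. Phys. 1990; 134:587--617.

\end{thebibliography}

\end{document}
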